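# Necessary and sufficient conditions of global optimality for Lipschitz inclusions of elliptic type, and their complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize an integral functional over the generalized solutions of a Dirichlet problem $Lu\in F(u,x)$ in a bounded open subset of $\mathbb R^d$, $d\ge2$. The operator $L$ is coercive and the integrand is Lipschitz. The mapping $F$ is bounded, Lipschitz, and one-sided Lipschitz with a constant below the coercivity constant of $L$. No convexity is assumed.

We reduce the problem, with error $\varepsilon$, to a discrete inclusion on a tree with $\exp(O(\varepsilon^{-(d-1)/3}))$ states at each vertex. This yields necessary and sufficient conditions of global optimality. If the linear Dirichlet problems are solvable at polynomial cost, it also yields an algorithm with the same bound on its running time. For semilinear equations with additive control and Lipschitz derivatives of the data, the adjoint equation lowers the exponent to $(d-1)/5$.

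Both exponents are exact already for the scalar inclusion $\Delta u\in[-1,1]$ in a cube. This is proved unconditionally for the number of states needed across a cut, and under the exponential time hypothesis for the running time of an arbitrary algorithm.

*Keywords:* Elliptic differential inclusion; Discrete approximation; Global optimality; Necessary and sufficient conditions; Dynamic programming; Complexity

## 1. Introduction

Mahmudov [18] studied the optimization of elliptic inclusions by means of difference approximations. He derived adjoint inclusions for the discrete problems and proved that their continuous counterparts are sufficient for optimality in the convex case. His nonconvex result [18, Theorem 5.2] is also a sufficient condition. It requires a single adjoint function to support the Hamiltonian and the integrand globally in the state variable.

Two questions remain. What condition characterizes a global minimum of a nonconvex problem? How large must a discrete problem be if it is to certify that minimum within $\varepsilon$? We answer them for bounded Lipschitz inclusions satisfying a one-sided Lipschitz condition, without state constraints or dependence on the gradient.

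Global minimizers need not be unique even for monotone semilinear equations [22]. Ahmad Ali, Deckelnick and Hinze [1] showed that, for a class of such equations, a stationary point is a global minimum if its adjoint state is small enough. Leyffer and Manns [17] and Pokotylo and Manns [23] obtain lower bounds for bilinear problems from convex relaxations. Houska and Chachuat [13] give running time bounds for complete search in Hilbert space. To our knowledge, matching upper and lower complexity bounds have not been established for the global solution of nonconvex elliptic control problems.

In the plane, our results say that the size of the problem is
$$\exp\big(\Theta(\varepsilon^{-1/3})\big)\ \text{ for Lipschitz inclusions},\qquad \exp\big(\Theta(\varepsilon^{-1/5})\big)\ \text{ for smooth problems with additive control}.$$
The precise statements are Theorems 5.2, 6.1 and 6.2. For comparison, an $\varepsilon$-net of the feasible set may need $\exp(c\varepsilon^{-d/2})$ elements, and a uniform grid of second-order accuracy has about $\varepsilon^{-(d-1)/2}$ unknowns on each cross-section.

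The exponents have a simple origin. A bounded source oscillating at scale $1/k$ changes the state by $k^{-2}$, and across a hyperplane this change is felt only in a layer of width $1/k$. Neglecting it costs $k^{-3}$, or $k^{-5}$ if the first-order error is removed. The coarser oscillations have $k^{d-1}$ degrees of freedom on the hyperplane. The difficulty is to make such cuts at all scales at once without losing logarithmic factors.

Section 2 states the problems and gives two stability lemmas.

Section 3 splits the Green operator into local pieces and encodes each with a precision that depends on its position. No regularity of the coefficients or of the boundary is needed. The low-rank estimate uses the argument of Bebendorf and Hackbusch [4].

Section 4 constructs the discrete problems and estimates their error. In the smooth case we combine the ideas of dual-weighted residuals [5] and exact augmented Lagrangians [9].

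Section 5 rewrites the discrete problems as inclusions on a tree and derives the optimality conditions and the algorithm. The conditions are of Bellman–Krotov type [16], and what is new is the bound on their size. Dynamic programming on a dyadic tree follows Arora [3], and sources are accumulated up the tree as in the multipole method [12]. The sharp bounds for the Euclidean travelling salesman problem in [15] served as a model.

Section 6 proves the lower bounds.

## 2. Basic concepts and statement of the problems

Let $d\ge2$ and let $\Omega$ be an open subset of $Q_0=(0,1)^d$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\Omega)$ and $L^1(\Omega)$. Integrals are over $\Omega$ unless stated otherwise, and elements of $H_0^1$ are extended by zero. The operator
$$Lu=\operatorname{div}(A\nabla u)+b\cdot\nabla u+b_0u$$
has bounded measurable coefficients, with $A$ uniformly positive definite. It acts on each component of $u:\Omega\to\mathbb R^n$. Put
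$$a(y,\varphi)=\int\big[A\nabla y\cdot\nabla\varphi-(b\cdot\nabla y+b_0y)\varphi\big]dx,\qquad M(u,p,x)=\max_{v\in F(u,x)}\langle v,p\rangle .$$

Given $\beta\in H^1(\mathbb R^d;\mathbb R^n)$, the problem $(P_M)$ is
$$\text{minimize } J(u)=\int g(u(x),x)\,dx\quad\text{subject to } Lu\in F(u,x)\ \text{a.e.},\quad u-\beta\in H_0^1(\Omega).$$

**Hypothesis (H1).** There are $\kappa\ge0$ and $\nu>0$ such that $a(\varphi,\varphi)\ge\kappa\|\varphi\|^2+\nu\|\nabla\varphi\|^2$ for all $\varphi\in H_0^1(\Omega)$.

**Hypothesis (H2).** On $\mathbb R^n\times\overline{Q_0}$, the mapping $F$ has nonempty compact values in the ball of radius $K$ about the origin and is $K$-Lipschitz in the Hausdorff metric. The function $g$ is $K$-Lipschitz, $|g(0,x)|\le K$, and
$$M(u+y,y,x)\ge M(u,y,x)-\kappa|y|^2\quad\text{for all }u,y,x.\tag{2.1}$$

For $L=\Delta$, (H1) means that $\kappa$ is less than the first Dirichlet eigenvalue. Condition (2.1) holds if $F$ is $\kappa$-Lipschitz in $u$. It also holds if $F=f(u,x)+V(x)$ with $f$ monotone in $u$.

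The second problem, $(P_S)$, is
$$\text{minimize } J(u)=\int[g(u,x)+g_0(w)]\,dx\quad\text{subject to } Lu=f(u,x)+w,\quad w(x)\in V,\quad u-\beta\in H_0^1(\Omega).$$

**Hypothesis (H3).** The set $V$ is convex and compact, and $F=f+V$ and $g$ satisfy (H2). The function $g_0$ is convex and $K$-Lipschitz on $V$. The set $V$ and the functions $f,g_0$ are bounded by $K$. The derivatives $f_u,g_u$ exist and are $K$-Lipschitz.

Throughout, (H1) holds, together with (H2) for $(P_M)$ and (H3) for $(P_S)$. We denote the infimum by $J_*$ and set
$$\sigma=3\ \text{ for }(P_M),\qquad \sigma=5\ \text{ for }(P_S).$$
Positive constants $C,c$ may depend on $d,n,\Omega,L,\beta,\kappa,\nu,K$, but not otherwise on the nonlinear data. We often omit the argument $x$.

**Remark 2.1.** Problem $(P_S)$ includes quadratic tracking of a Lipschitz target for $\Delta u=f(u)+w$ with zero boundary values, bounded controls and an increasing $f\in C^2(\mathbb R)$, with or without a quadratic control cost. Indeed, the maximum principle bounds the states, so the data can be modified outside a bounded interval.

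Let $G$ be the inverse of $L$ with zero boundary values, and let $u_0$ solve $Lu_0=0$, $u_0-\beta\in H_0^1(\Omega)$. Feasible solutions have the form $u_0+Gv$ with $|v|\le K$. Both $G$ and its adjoint $G^*$ are bounded from $L^2$ to $H_0^1$.

**Lemma 2.1.** *Let $y\in H_0^1(\Omega;\mathbb R^n)$, $Ly\in L^2$, $0\le\rho\in L^2$ and $\tau\ge0$. Suppose that*
$$\langle Ly,y\rangle\ge-\kappa|y|^2-\rho|y|-\tau^2\quad\text{a.e.}\tag{2.2}$$
*Then $\|y\|_1\le C_1(\|\rho\|_1+\tau)$. If $\tau=0$, then also $\|y\|\le C\|\rho\|$.*

**Proof.** The last assertion follows by integrating (2.2) and using (H1). For the first we use Kato's argument, and may assume $\tau>0$.

Let $\varphi\in H_0^1(\Omega)$ satisfy $a(\psi,\varphi)-\kappa\int\psi\varphi=\int\psi$ for all $\psi\in H_0^1(\Omega)$. Testing with its negative part shows that $\varphi\ge0$, and $\varphi$ is bounded by [11, Theorem 8.15]. Put $\omega=(|y|^2+\tau^2)^{1/2}$ and $\zeta=\omega-\tau\in H_0^1(\Omega)$. Then
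$$\sum_iA\nabla y_i\cdot\nabla y_i\ge A\nabla\omega\cdot\nabla\omega,\qquad 0\le|y|^2/\omega-\zeta\le\tau .$$
Testing $Ly$ with $\varphi y/\omega$ and using (2.2) therefore gives
$$\int\zeta=a(\zeta,\varphi)-\kappa\int\zeta\varphi\le\int(\rho+C\tau)\varphi .$$
It remains to note that $|y|\le\zeta+\tau$. □

The next lemma is a Filippov estimate. Related results under one-sided Lipschitz conditions appear in [6].

**Lemma 2.2.** *Let $v\in L^\infty$, $u=u_0+Gv$ and $\rho=\operatorname{dist}(v,\operatorname{co}F(u,x))$. For every $\tau>0$ there is a feasible solution $u'$ of $(P_M)$ with $\|u'-u\|_1\le C_1(\|\rho\|_1+\tau)$.*

**Proof.** For $y\in\mathbb R^n$ let $\Psi(y,x)$ be the closure of
$$\{\xi\in F(u(x)+y,x):\ \langle\xi-v(x),y\rangle>-\kappa|y|^2-\rho(x)|y|-\tau^2\}.$$
This set is nonempty by (2.1), since $M(u,y,x)\ge\langle v,y\rangle-\rho|y|$. Because the inequality is strict, it depends lower semicontinuously on $(y,x,u(x),v(x))$.

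The set $Y=\{G(\xi-v):|\xi|\le K\}$ is convex and compact in $L^2$. Assign to $y\in Y$ the set of measurable selections of $\Psi(y(x),x)$. It is nonempty, closed in $L^1$, and decomposable, that is, stable under gluing along measurable sets. The assignment is lower semicontinuous, as one sees by passing to a.e. convergent subsequences, selecting nearest points and using dominated convergence.

By Fryszkowski's theorem [10], such a mapping on a compact metric space has a continuous selection $\xi(y)$. By Schauder's theorem, $y\mapsto G(\xi(y)-v)$ has a fixed point $y$. Then $u'=u+y$ is feasible and (2.2) holds. □

In $(P_S)$, each admissible control $w$ has a state $u_w$ by Schauder's theorem. This state is unique by Lemma 2.1.

## 3. Decomposition and encoding of the Green operator

Fix an integer $N\ge1$ and put $\eta=2^{-5N}$. The open dyadic subcubes of $Q_0$ of levels $j=0,\dots,5N$ form a tree. A cube $Q$ of level $j(Q)$ has side $r_Q=2^{-j(Q)}$ and parent $\hat Q$, and $\lambda Q$ denotes its concentric dilate. Cubes of level $5N$ are called *leaves*. Sums over $Q$ exclude the root.

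Put $K_0=KC_1$. Let $\mathcal V_N$ be the finite set of functions that are constant on each leaf, take values in $\eta\mathbb Z^n$, and are bounded by $K+KK_0+n$.

Let $G_Q$ be the solution operator of $L$ on $\Omega\cap3Q$ with zero boundary values, extended by zero. Then $G_{Q_0}=G$. By (H1) and the Friedrichs inequality, $\|G_Q\|\le Cr_Q^2$. Define
$$T_Qv=(G_{\hat Q}-G_Q)(1_Qv).$$
This function vanishes outside $3\hat Q\subset7Q$. Summation over the levels telescopes:
$$Gv=\sum_QT_Qv+\sum_{P\text{ leaf}}G_P(1_Pv).\tag{3.1}$$
The cubes $3P$ have bounded overlap, so the last sum has norm at most $C\eta^2\|v\|$.

**Lemma 3.1.** *For each integer $t\ge0$, the operator $T_Q$ is within $C2^{-t}r_Q^2$ of an operator of rank at most $C_0t^{d+1}$.*

**Proof.** The case $t=0$ is the norm bound, so let $t\ge1$ and $r=r_Q$. We have $T_Q^*\phi=1_Q\psi$, where $\psi=(G_{\hat Q}^*-G_Q^*)\phi\in H_0^1(\Omega)$. Moreover $\|\psi\|\le Cr^2\|\phi\|$, and $a(\varphi,\psi)=0$ for all $\varphi\in H_0^1(\Omega\cap3Q)$.

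Put $B_i=(1+2i/t)Q$ for $0\le i\le t$. Taking $\varphi=\chi^2\psi$, with $\chi$ a cutoff between $B_i$ and $B_{i+1}$, gives the Caccioppoli inequality
$$\|\nabla\psi\|_{L^2(B_i)}\le C(t/r)\|\psi\|_{L^2(B_{i+1})}.$$
Divide each $B_i$, $i<t$, into $(lt)^d$ equal cubes, where $l$ is a large fixed integer. If $\psi$ has mean zero on all these cubes, Poincaré's inequality gives $\|\psi\|_{L^2(B_i)}\le\frac12\|\psi\|_{L^2(B_{i+1})}$ for every $i<t$. Hence $\|T_Q^*\phi\|\le C2^{-t}r^2\|\phi\|$ on a closed subspace of codimension at most $nl^dt^{d+1}$. □

**Lemma 3.2.** *There is a linear map $Y_Q$, depending only on $v|_Q$, with the following properties on $\mathcal V_N$.*

(a) *$Y_Qv$ is an integer vector with at most $CN^{d+1}$ entries, each bounded by $2^{CN}$.*

(b) *For each integer $0\le t\le6N$, the vector $Y_Qv$ determines a function $T_Q^tv$ that vanishes outside $7Q$, belongs to a fixed list of at most $2^{Ct^{d+2}}$ functions, and satisfies*
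$$\|T_Qv-T_Q^tv\|\le C2^{-t}r_Q^2|Q|^{1/2}.\tag{3.2}$$

**Proof.** Put $m(t)=C_0t^{d+1}$. The singular value decomposition gives
$$T_Qv=r_Q^2|Q|^{1/2}\sum_i\theta_i(v)\alpha_i .$$
Here the $\alpha_i$ are orthonormal and vanish outside $7Q$, and the $\theta_i$ are linear forms in $v|_Q$. By Lemma 3.1, $\sum_{i>m(t)}\theta_i(v)^2\le C4^{-t}$ for $v\in\mathcal V_N$.

For $i\le m(6N)$, regard $\theta_i$ as a linear form in the integer leaf values of $v/\eta$. Round its coefficients to multiples of $2^{-C'N}$, with $C'$ a fixed integer so large that the resulting form $\tilde\theta_i$ differs from $\theta_i$ by at most $4^{-6N}$ on $\mathcal V_N$. Set $Y_Q=(2^{C'N}\tilde\theta_i)_i$.

To define $T_Q^tv$, keep the terms with $i\le m(t)$ and replace $\theta_i(v)$ by the multiple of $4^{-t}$ nearest to $\tilde\theta_i(v)$. There are at most $(C4^t)^{m(t)}$ outcomes. The error is at most $Cr_Q^2|Q|^{1/2}(2^{-t}+m(t)^{1/2}4^{-t})$, which gives (3.2). □

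We now choose the precision, making it lowest near the boundaries of large cubes. Let $\Sigma_\ell$ be the union of the boundaries of the cubes of level $\ell$. Let $\ell(Q)\le j(Q)$ be the least $\ell$ for which $13Q$ meets $\Sigma_\ell$. Define
$$t_Q=6\big(N+\lceil\ell(Q)/2\rceil-j(Q)\big)_+\le6N,\qquad z_Q=T_Q^{t_Q}v,\qquad z=u_0+\sum_Qz_Q.\tag{3.3}$$

**Lemma 3.3.** *For $v\in\mathcal V_N$, the error $e=u_0+Gv-z$ satisfies*
$$\|e\|_1\le C2^{-3N},\qquad\|e\|^2\le C2^{-5N}.\tag{3.4}$$
*Moreover,*
$$\sum_Qr_Q^2|Q|^{1/2}\|T_Qv-z_Q\|\le C2^{-5N}.\tag{3.5}$$

**Proof.** The cubes with $j(Q)=j$ and $\ell(Q)=\ell$ have total volume at most $C2^{\ell-j}$. They share a value $t_{j\ell}$ of $t_Q$, and their dilates $7Q$ have bounded overlap. By (3.2), their contributions to $\|e\|_1$, to $\|e\|$ and to (3.5) are at most $C2^{-t_{j\ell}}$ times
$$2^{\ell-3j},\qquad2^{\ell/2-5j/2},\qquad2^{\ell-5j},$$
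respectively. For $\alpha\in\{5/2,3,5\}$ we have $\alpha<6$, and so
$$\sum_j2^{-\alpha j-t_{j\ell}}\le C2^{-\alpha N-\alpha\ell/2}.$$
The three remaining sums over $\ell$ are geometric, with terms $2^{-\ell/2}$, $2^{-3\ell/4}$ and $2^{-3\ell/2}$. The last sum in (3.1) contributes only $O(\eta^2)$. □

The same proofs apply to the transposed form $a(\varphi,y)$, and hence to $G^*$. For $q\in\mathcal V_N$ we denote the resulting encoded pieces by $\pi_Q$ and put $\pi=\sum_Q\pi_Q$. Then
$$\|G^*q-\pi\|^2\le C2^{-5N}.\tag{3.6}$$

## 4. Approximation of the continuous problems

Let $\mathbb E$ denote averaging over the sets $P\cap\Omega$, where $P$ is a leaf. It is an orthogonal projection in $L^2(\Omega)$. Let $\bar v$ be $\mathbb Ev$ rounded to $\eta\mathbb Z^n$, and zero on leaves that miss $\Omega$. Poincaré's inequality on the leaves gives
$$\|\psi-\mathbb E\psi\|\le C\eta\|\nabla\psi\|_{L^2(Q_0)},\qquad\psi\in H^1(Q_0).\tag{4.1}$$
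This applies to feasible solutions, extended by $\beta$. For uniformly bounded $v$, duality yields
$$\|G(v-\bar v)\|+\|G^*(v-\bar v)\|\le C\eta.\tag{4.2}$$

With $(P_M)$ we associate the problem of minimizing, over $v\in\mathcal V_N$,
$$I_N(v)=\int\big[g(z,x)+\mu\operatorname{dist}(v,\operatorname{co}F(z,x))\big]dx,\qquad\mu=(K+1)C_1,\tag{4.3}$$
where $z$ is given by (3.3).

**Theorem 4.1.** *Assume (H1) and (H2).*

(a) *If $u$ is feasible for $(P_M)$, then $I_N(\overline{Lu})\le J(u)+C2^{-3N}$.*

(b) *For every $v\in\mathcal V_N$ there is a feasible $u$ with $J(u)+\|u-z\|_1\le I_N(v)+C2^{-3N}$.*

**Proof.** (a) Let $v=\overline{Lu}$. By (3.4) and (4.2), $\|z-u\|_1\le C2^{-3N}$. The distance to a convex set is a convex function, so
$$\operatorname{dist}(v,\operatorname{co}F(u,x))\le K\big(|u-\mathbb Eu|+\mathbb E|u-\mathbb Eu|\big)+C\eta .$$
The integral of the right side is $O(\eta)$ by (4.1). The integrand of (4.3) is Lipschitz in $z$, and (a) follows.

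(b) Lemma 2.2 with $\tau=\eta$, together with (3.4), gives a feasible $u$ such that
$$\|u-z\|_1\le C_1\int\operatorname{dist}(v,\operatorname{co}F(z,x))\,dx+C2^{-3N}.$$
Combine this with $J(u)\le\int g(z)+K\|u-z\|_1$. □

For $(P_S)$ we treat the adjoint state as a further unknown and use it to cancel the first-order error. Let $\hat\pi$ be the projection of $\pi$ onto the ball of radius $K_0$, and put
$$h(z,\pi,x)=g_u(z,x)+f_u(z,x)^{\mathsf T}\hat\pi .$$
This function is Lipschitz and bounded by $K+KK_0$. For $z,\pi,v,q\in L^2$ and an admissible control $w$, define
$$e=u_0+Gv-z,\qquad e^*=G^*q-\pi,\qquad\rho=f(z)+w-v,$$
$$S=\|\rho\|^2+\|h(z,\pi)-q\|^2+\|\pi-\hat\pi\|^2 .$$

**Lemma 4.1.** *For all such functions,*
$$\|u_w-z\|\le C(\|e\|+\|\rho\|),\tag{4.4}$$
$$\Big|J(u_w)-\int\big[g(z)+g_0(w)+\langle\hat\pi,\rho\rangle+\langle h(z,\pi),e\rangle\big]\Big|\le C_2\big(S+\|e\|^2+\|e^*\|^2\big).\tag{4.5}$$

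**Proof.** The function $u_w-(z+e)$ belongs to $H_0^1$. Its image under $L$ is $f(u_w)-f(z+e)$ plus a term bounded by $K|e|+|\rho|$. Thus (4.4) follows from (2.1) and Lemma 2.1.

Put $y=u_w-z$ and $D=f(u_w)-f(z)$, so that $y=e+G(D+\rho)$. Multiplying by $h=h(z,\pi)$ and integrating, we find
$$\int\langle g_u(z),y\rangle=\int\big[\langle h,e\rangle+\langle\hat\pi,\rho\rangle\big]+\int\langle\hat\pi,D-f_u(z)y\rangle+\int\langle G^*h-\hat\pi,D+\rho\rangle .$$
The second integral on the right is $O(\|y\|^2)$, and so is the Taylor remainder of $g$. In the third integral, $\|D\|\le K\|y\|$ and
$$G^*h-\hat\pi=G^*(h-q)+e^*+(\pi-\hat\pi).$$
Now (4.4) gives (4.5). □

Let $\mathcal W_N$ consist of the pointwise projections onto $V$ of the elements of $\mathcal V_N$. For $v,q\in\mathcal V_N$ let $z,\pi$ be the encoded functions of Section 3. Let $z^j,\pi^j$ be obtained from them by omitting the cubes of level greater than $j$. With $(P_S)$ we associate the problem of minimizing, over $\mathcal V_N\times\mathcal V_N\times\mathcal W_N$,
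$$I_N(v,q,w)=\int\big[g(z)+g_0(w)+\langle\hat\pi,\rho\rangle\big]+C_2S+\sum_Q\int\big\langle h(z^{j(Q)},\pi^{j(Q)}),\,T_Q^{6N}v-z_Q\big\rangle.\tag{4.6}$$

**Theorem 4.2.** *Assume (H1) and (H3).*

(a) *Let $w$ be admissible and let $w'$ be the projection of $\bar w$ onto $V$. There are $v,q\in\mathcal V_N$ with $I_N(v,q,w')\le J(u_w)+C2^{-5N}$.*

(b) *For all $v,q\in\mathcal V_N$ and $w\in\mathcal W_N$, $J(u_w)\le I_N(v,q,w)+C2^{-5N}$.*

**Proof.** We first show that the last sum in (4.6) differs from $\int\langle h(z,\pi),e\rangle$ by $O(2^{-5N})$. By (3.1), this integral equals
$$\sum_Q\int\langle h(z,\pi),T_Qv-z_Q\rangle+O(\eta^2).$$
Every cube $Q'$ satisfies $\|z_{Q'}\|+\|\pi_{Q'}\|\le Cr_{Q'}^2|Q'|^{1/2}$. Using bounded overlap on each level and summing over the levels finer than $Q$, we obtain
$$\|z-z^{j(Q)}\|_{L^2(7Q\cap\Omega)}+\|\pi-\pi^{j(Q)}\|_{L^2(7Q\cap\Omega)}\le Cr_Q^2|Q|^{1/2}.$$
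By (3.5), replacing $h(z,\pi)$ by $h(z^{j(Q)},\pi^{j(Q)})$ therefore costs $O(2^{-5N})$ in total. By (3.2), replacing $T_Qv$ by $T_Q^{6N}v$ costs at most $C2^{-6N}\sum_Qr_Q^2|Q|\le C2^{-6N}$. This proves the claim.

Together with (4.5), (3.4) and (3.6), the claim gives
$$J(u_w)-C2^{-5N}\le I_N(v,q,w)\le J(u_w)+2C_2S+C2^{-5N}.\tag{4.7}$$
The left inequality is (b).

For (a), put $u=u_w$. By (H1) and (2.1), the Lax–Milgram theorem gives a solution $p\in H_0^1$ of the adjoint equation
$$p=G^*\big(g_u(u)+f_u(u)^{\mathsf T}p\big),$$
with uniformly bounded norm. For $\phi\in L^2$ let $y\in H_0^1$ solve $Ly=f_u(u)y+\phi$. Lemma 2.1 gives
$$\Big|\int\langle p,\phi\rangle\Big|=\Big|\int\langle g_u(u),y\rangle\Big|\le KC_1\|\phi\|_1 .$$
Hence $|p|\le K_0$ and $p=G^*h(u,p)$.

Choose $v=\overline{Lu}$ and $q=\overline{h(u,p)}$. By (3.4), (3.6) and (4.2),
$$\|z-u\|^2+\|\pi-p\|^2\le C2^{-5N}.$$
For the triple $(v,q,w')$ we have
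$$\rho=f(z)-\mathbb Ef(u)+O(\eta),\qquad q=\mathbb Eh(u,p)+O(\eta),\qquad|\pi-\hat\pi|\le|\pi-p| .$$
Applying (4.1) to $f(u)$ and $h(u,p)$ shows that $S\le C2^{-5N}$.

Finally, apply (4.4) to the control $w'$, with $u$ in place of $z$ and $f(u)+w'$ in place of $v$. This gives $\|u_{w'}-u\|\le C\|G(w'-w)\|\le C\eta$. With Jensen's inequality for $g_0$, it follows that $J(u_{w'})\le J(u)+C\eta$. The right inequality in (4.7) now proves (a). □

Thus, for either problem, there is a constant $C_*$ such that
$$|\min I_N-J_*|\le C_*2^{-\sigma N}\quad\text{for all }N.\tag{4.8}$$

## 5. Necessary and sufficient conditions of global optimality

We now write the minimization of $I_N$ as a problem for a discrete inclusion. For a cube $P$ of the tree, put
$$\mathcal B(P)=\{Q\ne Q_0:\ 13Q\cap P\ne\emptyset,\ 13Q\not\subset P\}.$$
A *state* at $P$ consists of:

1. a function $z_Q$ from the list of Lemma 3.2(b), with $t=t_Q$, for every $Q\in\mathcal B(P)$;
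2. an integer vector $y_Q$ within the bounds of Lemma 3.2(a), for every $Q\supseteq P$ other than the root;
3. if $P$ is a leaf, the value $v_P$ of $v$ on $P$.

If $P\ne Q_0$, we require $z_P$ to be the function determined by $y_P$. At a leaf we also require $y_Q=Y_Q(v_P1_P)$. For $(P_S)$, a state contains in addition the corresponding data for $q$ and $\pi_Q$ and, at a leaf, the value of $w$. Let $X_P$ be the set of states at $P$.

Let $P_1,\dots,P_{2^d}$ be the children of $P$. The inclusion
$$\xi_P\in\Phi_P(\xi_{P_1},\dots,\xi_{P_{2^d}})\tag{5.1}$$
means that two conditions hold. Any two of these $2^d+1$ states agree on the functions $z_Q$ which both contain. Each vector $y_Q$ in $\xi_P$ is the sum of the vectors $y_Q$ in the children's states. The same conditions are imposed on the adjoint data.

**Lemma 5.1.** *The solutions of (5.1) on the whole tree correspond bijectively to the arguments of $I_N$. Under this correspondence $I_N=\sum_P\phi_P(\xi_P)$ for suitable functions $\phi_P:X_P\to\mathbb R$, with $\phi_{Q_0}=0$. Moreover,*
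$$\log|X_P|\le C2^{(d-1)N}.\tag{5.2}$$

**Proof.** An argument $v$ gives a solution by setting $z_Q=T_Q^{t_Q}v$ and, at $P$, $y_Q=Y_Q(1_Pv)$.

Conversely, the leaves of a solution determine $v$, and additivity forces $y_Q=Y_Q(1_Pv)$ at $P$. In particular, the copy of $z_Q$ stored at $Q$ is $T_Q^{t_Q}v$. We check that all other copies agree with it. If $Q\in\mathcal B(P)$ and $P$ is not the root, then either $Q\in\mathcal B(\hat P)$, or $\hat P$ is the smallest dyadic cube containing $13Q$. So every copy is linked through ancestors either to the root, or to a child of that one smallest cube. In both cases (5.1) forces agreement. The adjoint data are treated in the same way.

Split the integral in (4.3), or the first two terms of (4.6), over the leaves. On a leaf $P$, the functions $z$ and $\pi$ involve only cubes of $\mathcal B(P)$. The term of the last sum in (4.6) indexed by $Q$ involves $Y_Qv$ and the cubes $Q'$ with $j(Q')\le j(Q)$ and $7Q'\cap7Q\ne\emptyset$. These cubes belong to $\mathcal B(Q)$, so the term is a function of $\xi_Q$. This defines the functions $\phi_P$.

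It remains to count the states at a cube $P$ of level $i$. The vectors $y_Q$ and the leaf values need $O(N^{d+3})$ bits. Each level $j\le i$ contributes a bounded number of cubes to $\mathcal B(P)$, and these also need $O(N^{d+3})$ bits in total.

If $Q\in\mathcal B(P)$ has level $j>i$, then $13Q$ meets $\partial P$. There are at most $C2^{(d-1)(j-i)}$ such cubes, and they satisfy $\ell(Q)\le i$. Put $s=N+\lceil i/2\rceil-j$, so that $t_Q\le6s_+$. By Lemma 3.2(b), these cubes need at most
$$C\sum_{s\ge1}2^{(d-1)(N+\lceil i/2\rceil-i-s)}s^{d+2}\le C2^{(d-1)N}$$
bits. Since $d\ge2$, (5.2) follows. □

**Theorem 5.1.** *Assume (H1), together with (H2) for $(P_M)$ or (H3) for $(P_S)$. A feasible solution $\tilde u$ is globally optimal if and only if for every $N$ there are functions $W_P:X_P\to\mathbb R\cup\{+\infty\}$ such that*

(i) *$W_P\le\phi_P$ for every leaf $P$;*

(ii) *$W_P(\xi)\le\phi_P(\xi)+\sum_iW_{P_i}(\xi_i)$ whenever $\xi\in\Phi_P(\xi_1,\dots,\xi_{2^d})$;*

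(iii) *$W_{Q_0}\ge J(\tilde u)-C_*2^{-\sigma N}$.*

*For a single $N$, these conditions imply $J(\tilde u)\le J_*+\varepsilon$ with $\varepsilon=2C_*2^{-\sigma N}$. They consist of at most $\exp(C\varepsilon^{-(d-1)/\sigma})$ linear inequalities.*

**Proof.** Applying (i) and (ii) along a solution of (5.1) gives $W_{Q_0}(\xi_{Q_0})\le I_N$. Hence (iii) and (4.8) imply $J(\tilde u)\le J_*+2C_*2^{-\sigma N}$. Letting $N\to\infty$ proves sufficiency.

For necessity, let $W_P(\xi)$ be the least total cost of a solution of (5.1) on the subtree rooted at $P$ with $\xi_P=\xi$, and $+\infty$ if there is none. Then (i) and (ii) hold, and $\min W_{Q_0}=\min I_N$. If $J(\tilde u)=J_*$, then (4.8) gives (iii).

The number of inequalities is bounded by (5.2), because the tree has $2^{O(N)}$ vertices. □

To speak of running time we must say how the data are given. The functions $g$ and $M$ are supplied by an oracle that returns their values within $\delta$ at cost $\delta^{-O(1)}$. For $(P_S)$ the oracle supplies $f,g,f_u,g_u,g_0$ and the projection onto $V$. The linear data are fixed and satisfy the following condition.

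**Hypothesis (H4).** In time $\delta^{-O(1)}$ one can compute rational step functions on a dyadic grid that are within $\delta$ of $1_\Omega$ and $1_\Omega u_0$ in $L^2(Q_0)$. For a dyadic cube $Q$ of side at least $\delta$, one can compute in the same time a rational step kernel whose operator is within $\delta$ of $G_Q$ in norm.

This holds, for example, for $L=\Delta$, $\Omega=Q_0$ and $\beta=0$, where each $G_Q$ is given by a sine series on a box.

**Theorem 5.2.** *Add (H4) to the assumptions of Theorem 5.1. For $0<\varepsilon<1$, a deterministic algorithm computes $J_*$ within $\varepsilon$ in time*
$$\exp\big(C\varepsilon^{-(d-1)/3}\big)\ \text{ for }(P_M),\qquad\exp\big(C\varepsilon^{-(d-1)/5}\big)\ \text{ for }(P_S).$$
*For $(P_M)$ it also returns a function within $\varepsilon$ in $L^1$ of an $\varepsilon$-optimal feasible solution. For $(P_S)$ it returns an $\varepsilon$-optimal piecewise constant control.*

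**Proof.** Take the least $N\ge1$ with $2^{-\sigma N}\le c\varepsilon$, for a sufficiently small $c$.

By (H4), we can approximate each $T_Q$ within $2^{-C'N}$ by a rational step kernel supported in $7Q\times Q$. Compute its singular value decomposition with an error of the same order, and carry out the construction of Lemma 3.2 with it. Since $t\le6N$, a large fixed $C'$ preserves all the conclusions of that lemma, and nothing else about the encoding has been used. This takes time $2^{O(N)}$.

Each number $\phi_P(\xi)$ can now be computed within $2^{-C'N}$ in time $2^{O(N)}$. For (4.3) we use
$$\operatorname{dist}(v,\operatorname{co}F(z,x))=\max_{|p|\le1}\{\langle v,p\rangle-M(z,p,x)\}.$$
For large $C'$ the total error over the tree is below $2^{-\sigma N}$.

Compute the least-cost functions $W_P$ from the leaves upwards, inspecting all tuples in (5.1), and then trace a minimizer downwards. By (5.2) this takes time $\exp(C2^{(d-1)N})$. The assertions follow from Theorems 4.1 and 4.2. □

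## 6. Exactness of the exponents

In this section we consider only the scalar problem
$$\text{minimize }\int_{Q_0}g(u,x)\,dx\quad\text{subject to }\Delta u\in[-1,1],\quad u\in H_0^1(Q_0).\tag{6.1}$$
Let $\mathcal G_3$ be the class of 1-Lipschitz integrands with $|g(0,x)|\le1$. Let $\mathcal G_5$ be the subclass in which $g_u$ exists and is 1-Lipschitz. For $g\in\mathcal G_\sigma$, problem (6.1) satisfies all the assumptions of Theorem 5.2 with the corresponding $\sigma$.

We first represent constraints on a grid by an integrand. Consider the nearest-neighbour graph on $\{1,\dots,k-1\}^d$. Let each edge $e=(\mathbf i,\mathbf i')$, directed along a coordinate axis, carry a set $\mathcal R_e\subset\{1,\dots,8\}^2$ of permitted pairs of labels.

Fix an even, nonnegative, piecewise polynomial $C^3$ function $\psi$ which equals 1 on $[0,1/3]$ and 0 on $[2/3,\infty)$. We require $\psi'<0$ on $(1/3,2/3)$ and $\psi(t)+\psi(1-t)=1$ on $[0,1]$. A labelling $\lambda$ of the vertices defines
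$$U_\lambda(y)=\sum_{\mathbf i}\lambda(\mathbf i)\prod_{l=1}^d\psi(y_l-i_l).$$
This function vanishes near the boundary of $(0,k)^d$. It satisfies $0\le U_\lambda\le8$ and $|\Delta U_\lambda|\le\Lambda$, with $\Lambda$ independent of $k$.

Let $N_e$ and $N_e'$ be the open neighbourhoods of the segment $e$ of radii $1/4$ and $1/8$ in the maximum norm. Let $t\in(-1/4,5/4)$ be the coordinate along $e$, and put $\theta(t)=\psi(t-1)$. If the ends of $e$ have labels $a,b$, then on $N_e$
$$U_\lambda=U_{ab}:=a+(b-a)\theta(t).$$

Choose nonnegative $C^2$ cutoffs $\chi_e$, congruent to one another and positive exactly on $N_e$. Choose a $C^2$ function $\Theta\ge0$ that vanishes on $[0,8]$, has bounded first and second derivatives, and satisfies $\Theta(U)\ge|U|-C$. All these functions can be taken piecewise polynomial with rational data. Define
$$\Gamma_e(U,y)=\chi_e(y)\prod_{(a,b)\in\mathcal R_e}\frac{(U-U_{ab}(y))^2}{1+(U-U_{ab}(y))^2},\qquad E_e(U)=\int_{N_e}\big[\Theta(U)+\Gamma_e(U,y)\big]dy .$$

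**Lemma 6.1.** *For each $\tau>0$ there is $\delta>0$, independent of $k$, $e$ and $\mathcal R_e$, with the following property. If $|\Delta U|\le\Lambda$ in $N_e$ and $E_e(U)<\delta$, then $|U-U_{ab}|<\tau$ on $N_e'$ for some $(a,b)\in\mathcal R_e$.*

**Proof.** There are finitely many sets $\mathcal R_e$, so we may fix the edge and the set. Let $|\Delta U_m|\le\Lambda$ and $E_e(U_m)\to0$. The term $\Theta$ bounds $U_m$ in $L^1(N_e)$. By interior estimates, a subsequence converges in $C^1_{\rm loc}(N_e)$ to a function $U$. At each point, $U$ equals one of the permitted functions $U_{ab}$. It suffices to show that one pair serves at all points.

On a line parallel to $e$, use $\theta\in(0,1)$ as the variable for $1/3<t<2/3$. Then $U$ is a $C^1$ function whose graph lies in finitely many distinct straight lines. Passing from one of these lines to another would create a corner, so the graph lies in a single one. For the remaining values of $t$, the function $U$ is continuous and integer-valued, hence constant at each end.

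Thus $U=U_{ab}$ on each line parallel to $e$. By continuity, the pair $(a,b)$ is the same on all these lines. □

Now put
$$g(u,x)=c_0k^{1-\sigma}\Big[\Theta(\Lambda k^2u)+\sum_e\Gamma_e(\Lambda k^2u,kx)\Big].\tag{6.2}$$
The sets $N_e$ have bounded overlap, and each differentiation costs at most a factor $Ck^2$. Hence $g\in\mathcal G_\sigma$ for a small $c_0$ independent of $k$.

For a feasible $u$, the function $U(y)=\Lambda k^2u(y/k)$ satisfies $|\Delta U|\le\Lambda$, and
$$J(u)\ge ck^{1-\sigma-d}\sum_eE_e(U).\tag{6.3}$$
If $\lambda$ is permitted on every edge, then $u_\lambda(x)=U_\lambda(kx)/(\Lambda k^2)$ is feasible and $J(u_\lambda)=0$.

Our first lower bound needs no complexity assumption. Split a source $v$, $|v|\le1$, into its restrictions $v_-$ and $v_+$ to $x_1<1/2$ and $x_1>1/2$. Let $R(g,\varepsilon)$ be the least $R$ for which there are functionals $A_i,B_i$, with values in $\mathbb R\cup\{+\infty\}$, such that
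$$\Big|J(Gv)-\min_{1\le i\le R}\big[A_i(v_-)+B_i(v_+)\big]\Big|\le\varepsilon\quad\text{whenever }|v|\le1.\tag{6.4}$$
This is the number of interface states needed to separate the two halves of the cube. The functionals are otherwise arbitrary and may depend on $g$.

**Theorem 6.1.** *For $\sigma\in\{3,5\}$ and all sufficiently small $\varepsilon$,*
$$c\,\varepsilon^{-(d-1)/\sigma}\le\sup_{g\in\mathcal G_\sigma}\log R(g,\varepsilon)\le C\varepsilon^{-(d-1)/\sigma}.$$

**Proof.** We begin with the upper bound. For $\sigma=3$, (3.4) and (4.2) give $J(Gv)=I_N(\bar v)+O(2^{-3N})$. For $\sigma=5$, Theorem 4.2 and (4.2) give $J(Gv)=\min_{v',q}I_N(v',q,\bar v)+O(2^{-5N})$.

Let $i$ run over the tuples of states at the root and its children that satisfy (5.1). Let $A_i(v_-)$ be the least cost on the left subtrees with these top states and with the leaf values $\bar v_-$ prescribed. Define $B_i$ in the same way on the right. Lemma 5.1 gives the upper bound.

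For the lower bound take $k$ odd. The plane $y_1=k/2$ bisects $m=(k-1)^{d-1}$ edges. Permit only $(1,2)$ and $(2,1)$ on these edges, and all pairs on the others. For $\omega\in\{1,2\}^m$, label the grid line through each bisected edge $e$ by $\omega_e$ on the left and by $3-\omega_e$ on the right. The corresponding source $v^\omega=\Delta u_\lambda$ has cost zero.

Consider a mixed source $(v_-^\omega,v_+^{\omega'})$ and its rescaled state $U$. If $\omega_e\ne\omega_e'$, then
$$\Delta U=\pm\theta''(t)\operatorname{sign}(1/2-t)\quad\text{on }N_e.$$
The functions $\theta''$ and $\theta''\operatorname{sign}(1/2-t)$ are linearly independent. Fix $\zeta\in C_c^\infty(N_e')$ orthogonal to the first and not to the second. For every pair $(a,b)$,
$$\Big|\int_{N_e'}(U-U_{ab})\Delta\zeta\Big|=\Big|\int_{N_e'}\zeta\,\Delta U\Big|$$
is a fixed positive number. By Lemma 6.1, $E_e(U)\ge\delta$ for a fixed $\delta>0$. If $\omega$ and $\omega'$ differ in at least $m/4$ places, (6.3) shows that both mixed sources cost at least $c_1k^{-\sigma}$.

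The Gilbert–Varshamov greedy construction gives $2^{cm}$ words at mutual distance at least $m/4$. Suppose that two of them have the same minimizing index $i$ in (6.4). Adding their inequalities gives
$$\big[A_i(v_-^\omega)+B_i(v_+^{\omega'})\big]+\big[A_i(v_-^{\omega'})+B_i(v_+^\omega)\big]\le2\varepsilon .$$
So one of the mixed sources costs at most $2\varepsilon$. This is impossible if $2\varepsilon<c_1k^{-\sigma}$, and in that case $R(g,\varepsilon)\ge2^{cm}$. Choose the largest odd $k$ with this property. □

For arbitrary algorithms we use two standard unproved hypotheses.

The *exponential time hypothesis* (ETH) states that, for some $c>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{cm})$; see [14].

Its *gap version* (Gap-ETH) [8,19] states the same for the following problem, with some constants $B$ and $\alpha>0$. Given a formula in which each variable occurs at most $B$ times, distinguish the case that it is satisfiable from the case that every assignment falsifies at least $\alpha m$ clauses. The bound on occurrences is obtained by the linear-size reduction of [21].

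**Theorem 6.2.** *Let $\sigma\in\{3,5\}$. Consider deterministic algorithms that compute the minimum of (6.1) within $\varepsilon$ for every $g\in\mathcal G_\sigma$ and every $\varepsilon>0$.*

(a) *Under Gap-ETH, there is $c>0$ such that none runs in time $O(\exp(c\,\varepsilon^{-(d-1)/\sigma}))$.*

(b) *Under ETH, none runs in time $\exp(O(\varepsilon^{-s}))$ with $s<(d-1)/\sigma$.*

**Proof.** We embed a formula in a grid; lower bounds for constraint problems on grids go back to work such as [20]. Let the formula have $m$ clauses of three literals each, and at most $B$ occurrences of each variable. Put $l=\lceil(3m)^{1/(d-1)}\rceil$ and fix a Hamiltonian path in the grid $\{1,\dots,l\}^{d-1}$.

Place on this grid one token for each occurrence of a variable, and fill the remaining vertices with dummy tokens. In the initial arrangement, the occurrences of each variable are consecutive along the path. In the final arrangement, the three occurrences in each clause are consecutive.

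Any permutation of this grid can be performed in $T\le Cl$ rounds, each of which swaps tokens along the edges of a matching. Indeed, a path on $l$ vertices needs at most $l$ rounds, and a product of graphs needing $T_1$ and $T_2$ rounds needs at most $2T_1+T_2$; see [2].

Stack $T\ge1$ copies of the grid, one for each round. A label consists of three bits: an input, an output and an auxiliary bit. Impose the following conditions.

- In each layer, the outputs are the inputs permuted by that round's swaps.
- The outputs of a layer equal the inputs of the next layer.
- In the first layer, consecutive occurrences of the same variable have equal inputs.
- In the last layer, the auxiliary bit at the middle vertex of each clause copies the output at its first vertex. This bit and the outputs at the middle and third vertices satisfy the clause.

Each condition involves one vertex or two neighbours, so it can be assigned to an edge. Each edge receives a bounded number of conditions, and each condition concerns at most three tokens. The construction fits in $\{1,\dots,k-1\}^d$ with $k^{d-1}\le Cm$. On unused edges we permit all pairs. Define $g$ by (6.2).

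A satisfying assignment gives a permitted labelling, and then $J_*=0$.

Conversely, suppose that a labelling violates $D$ edges. At most $CD$ variables have a token concerned by a violated condition. Every other variable carries a single value through all the layers, and these values satisfy every clause containing only such variables. So some assignment falsifies at most $CBD$ clauses.

Assume now that every assignment falsifies at least $\alpha m$ clauses. Given a feasible $u$, label each vertex $\mathbf i$ by an element of $\{1,\dots,8\}$ nearest to $U(\mathbf i)$. This labelling violates at least $\alpha m/(CB)$ edges. By Lemma 6.1 with $\tau=1/2$, each violated edge has $E_e(U)\ge\delta$. Hence (6.3) gives $J_*\ge c_2k^{-\sigma}$, where $c_2>0$ depends only on $d,B,\alpha$.

Computing $J_*$ within $\varepsilon=c_2k^{-\sigma}/3$ thus distinguishes the two cases, and $\varepsilon^{-(d-1)/\sigma}=O(m)$. Oracle queries to (6.2) can be answered in time polynomial in $m$ and in the number of digits. This proves (a).

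For (b), Dinur's short PCP theorem [7], followed by [21], converts a formula with $m$ clauses in polynomial time into an instance of the gap problem with $m(\log m)^{O(1)}$ clauses and fixed $B,\alpha$. An algorithm with $s<(d-1)/\sigma$ would then decide satisfiability in time $2^{o(m)}$, contradicting ETH. □

**Remark 6.1.** The lower bounds concern the worst case over $\mathcal G_\sigma$, and the difficult integrand depends on $\varepsilon$. The upper bound with $\sigma=5$ uses the additive form of the control in $(P_S)$. We do not know whether it holds for general smooth right-hand sides $f(u,w,x)$.

## References

[1] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65 (2016) 261–288.

[2] N. Alon, F.R.K. Chung, R.L. Graham, Routing permutations on graphs via matchings, SIAM J. Discrete Math. 7 (1994) 513–530.

[3] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998) 753–782.

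[4] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003) 1–28.

[5] R. Becker, R. Rannacher, An optimal control approach to a posteriori error estimation in finite element methods, Acta Numer. 10 (2001) 1–102.

[6] W.-J. Beyn, J. Rieger, Galerkin finite element methods for semilinear elliptic differential inclusions, Discrete Contin. Dyn. Syst. Ser. B 18 (2013) 295–312.

[7] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007), Article 12.

[8] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[9] G. Di Pillo, L. Grippo, A new class of augmented Lagrangians in nonlinear programming, SIAM J. Control Optim. 17 (1979) 618–628.

[10] A. Fryszkowski, Continuous selections for a class of non-convex multivalued maps, Studia Math. 76 (1983) 163–174.

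[11] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, second ed., Springer, Berlin, 1983.

[12] L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987) 325–348.

[13] B. Houska, B. Chachuat, Global optimization in Hilbert space, Math. Program. 173 (2019) 221–249.

[14] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[15] S. Kisfaludi-Bak, J. Nederlof, K. Węgrzycki, A Gap-ETH-tight approximation scheme for Euclidean TSP, arXiv:2011.03778.

[16] V.F. Krotov, Global Methods in Optimal Control Theory, Marcel Dekker, New York, 1996.

[17] S. Leyffer, P. Manns, McCormick envelopes in mixed-integer PDE-constrained optimization, arXiv:2406.07891.

[18] E.N. Mahmudov, Necessary and sufficient conditions for discrete and differential inclusions of elliptic type, J. Math. Anal. Appl. 323 (2006) 768–789.

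[19] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in: Proc. ICALP, 2017.

[20] D. Marx, A. Sidiropoulos, The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems, in: Proc. Symposium on Computational Geometry, 2014.

[21] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991) 425–440.

[22] D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.

[23] M. Pokotylo, P. Manns, McCormick relaxations for PDE-constrained optimization on multi-dimensional domains, arXiv:2609.08614.
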